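# Tight Denoising Bounds for High-dimensional Convex Bodies in Noisy Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Saberi, Najafi, Motahari and Khalaj (2023) learn a simplex in $\mathbb R^K$ by estimating its noisy density and then denoising it. They put the cost of denoising at $e^{O(K/\mathrm{SNR}^2)}$ and explain this by convexity and geometric regularity. We determine what these two properties actually give. Suppose two convex bodies have surface-area-to-volume ratio at most $P$, and their uniform distributions are at total variation distance $\varepsilon$. We prove that, in every dimension, Gaussian noise of variance $\sigma^2$ leaves them at distance at least $\frac{\varepsilon}{3}(\varepsilon/100)^{16\sigma^2P^2/\varepsilon}$. We then construct bodies showing that this exponent is optimal in high dimension, up to a factor $\log(1/\varepsilon)$, whenever $\sigma^2P^2/\varepsilon\le K$.

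As a consequence, for fixed small $\varepsilon$ and $\mathrm{SNR}\ge\sqrt K$, learning an isoperimetric affine image of a known convex body takes $e^{\Theta(K^2/\mathrm{SNR}^2)}$ samples in the worst case, up to polynomial factors. The threshold for polynomial sample size is $\mathrm{SNR}\asymp K/\sqrt{\log K}$, and $e^{\Theta(K)}$ samples are needed at $\mathrm{SNR}=\sqrt K$. We also show that the denoising factor $e^{O(K/\mathrm{SNR}^2)}$ is already false for regular simplices.

## 1. Introduction

Unmixing problems often ask for a convex shape to be recovered from noisy points scattered inside it. The basic model is
$$
\boldsymbol y_i=\boldsymbol x_i+\boldsymbol z_i,\qquad i=1,\dots,n,\tag{1}
$$
where the $\boldsymbol x_i$ are uniform on an unknown convex body $A\subset\mathbb R^K$, the $\boldsymbol z_i$ are $\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$, and all are independent. If $A$ is an affine image of a known body, the density of $\boldsymbol y_i$ has about $K^2$ parameters and is statistically easy to estimate. The difficulty is to deduce that two bodies are close when their noisy densities are close.

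Saberi et al. (2023, Theorem 3.8) state such a denoising inequality for isoperimetric simplices. Its loss is $e^{O(K/\mathrm{SNR}^2)}$, where $\mathrm{SNR}$ is the signal-to-noise ratio, so noise would be harmless once $\mathrm{SNR}\gtrsim\sqrt K$. Their explanation is that convexity and a simple shape make a body a low-frequency object, and they propose the method for other families as well. We ask how far this principle extends, and with what exponent.

It extends to all convex bodies, but with a different exponent. The table gives the logarithm of the worst-case loss for two bodies at a fixed small distance. Bounded additive terms are ignored.

| Class of convex bodies | Range | Logarithm of the loss |
|---|---|---|
| surface area at most $P\times$ volume | $\sigma P\le\sqrt K$ | $\Theta(\sigma^2P^2)$ |
| between balls of radii $\sqrt K/2$ and $8\sqrt K$ | $\sigma\le1$ | $\Theta(K\sigma^2)$ |
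| isoperimetric | $\mathrm{SNR}\ge\sqrt K$ | $\Theta(K^2/\mathrm{SNR}^2)$ |
| isoperimetric, identity covariance | $\mathrm{SNR}\ge C$ | $\Omega(K/\mathrm{SNR})$ and $O(K^2/\mathrm{SNR}^2)$ |

Bodies in the second row have signal power of order one per coordinate. For them the exponent proposed by Saberi et al. is correct and cannot be improved. Under the isoperimetric assumption alone, the true exponent is $K$ times larger. Each lower bound is attained by two congruent bodies, so it applies to every learning algorithm, even one that knows the shape.

These hard bodies are not simplices. For simplices we prove a loss of at least $c\sqrt{K/\mathrm{SNR}}$, which is enough to contradict the stated inequality.

Our argument has three steps. 1) We compare a smoothed convex body with an average of its parallel bodies. This shows that a difference of size $\varepsilon$ survives smoothing at scale $\sqrt\varepsilon/P$, although its average thickness may be only $\varepsilon/P$. 2) A Fourier argument carries this to every noise level. 3) For the converse, we intersect a Poisson family of half-spaces. The resulting body is far from symmetric, but its noisy density is exponentially close to an even function.

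### 1.1. Related Works

Earlier work falls into two groups: learning convex shapes, and the loss of information under Gaussian noise.

In the first group, Najafi et al. (2021) learn noiseless simplices from $\tilde O(K^2/\varepsilon)$ samples. Saberi et al. (2025) restate the factor $e^{O(K/\mathrm{SNR}^2)}$ and give a polynomial lower bound, $\Omega(K^3\sigma^2/\varepsilon^2+K/\varepsilon)$. Li et al. (2026) give further two-point lower bounds for simplices. Boushehrian and Najafi (2025) extend the Fourier method to sample-compressible families, with the low-frequency property as an assumption. For general convex bodies in model (1), Brunel et al. (2021) obtain polylogarithmic rates in Hausdorff distance. They fix the dimension and the noise level, so their bounds do not locate a threshold in $\mathrm{SNR}$. Goyal and Rademacher (2009) prove a $2^{\Omega(\sqrt K)}$ lower bound without noise, using a large family of bodies. Our hard families have two members, which a constant number of clean samples tells apart when $\varepsilon$ is fixed.

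In the second group, Calmon et al. (2018) study deconvolution for total variation. Klartag and Ordentlich (2024), building on Klartag and Putterman (2021), bound the $\chi^2$ contraction coefficient of a log-concave measure. That coefficient describes the perturbation that survives noise best, whereas we need the one that survives worst. Our second step is the elementary Fourier form of the log-convexity in $\sigma^2$ that they use. Combined with the first-order perimeter estimate of Ledoux (1994), it would give an exponent $\sigma^2P^2/\varepsilon^2$. The gain to $1/\varepsilon$ reflects the fact that Gaussian smoothing moves a boundary only at second order, as in the threshold dynamics of Merriman et al. (1992).

The use of random half-spaces to build extremal convex sets follows Nazarov (2003). The Poisson representation that makes our calculation exact is that of max-stable processes (de Haan, 1984), and its Gaussian case is the model of Smith (1990).

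Section 2 fixes the definitions, Section 3 presents the results, and Section 4 lists what remains open. Deferred proofs are in Appendices A and B.

## 2. Notation and Definitions

A convex body is a compact convex set with nonempty interior, and $K\ge2$ throughout. We write $|A|$ for volume, $|\partial A|$ for surface area, $\mathcal L(A)$ for diameter, and $h_A(\boldsymbol u)=\max_{\boldsymbol x\in A}\langle\boldsymbol u,\boldsymbol x\rangle$ for the support function. The unit ball is $\mathbb B^K$, and $G_\sigma$ is the density of $\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$ in the relevant dimension. The standard normal density and distribution function are $\varphi$ and $\Phi$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

With $f_A=\boldsymbol 1_A/|A|$, the clean and noisy total variation distances are
$$
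D(A,B)=\tfrac12\|f_A-f_B\|_1,\qquad D_\sigma(A,B)=\tfrac12\|(f_A-f_B)*G_\sigma\|_1 .
$$
If $|A|\ge|B|$, then $D(A,B)=|A\setminus B|/|A|$. The distance $D_\sigma$ is nonincreasing in $\sigma$. It is unchanged if $A$, $B$ and $\sigma$ are scaled together, or if $A,B$ are replaced by $A\times E,B\times E$.

Put $P(A)=|\partial A|/|A|$. Then $P(A\times E)=P(A)+P(E)$, and $P(A)\le K/r$ if $A$ contains a ball of radius $r$.

**Definition 2.1** (Isoperimetric convex bodies). A convex body $A\subset\mathbb R^K$ is $(\underline\theta,\bar\theta)$-isoperimetric if
$$
|\partial A|\le(K+1)\,\bar\theta\,|A|^{\frac{K-1}{K}},\qquad \mathcal L(A)\le\underline\theta K|A|^{\frac1K}.
$$
Its signal-to-noise ratio is $\mathrm{SNR}=\mathcal L(A)/(K\sigma)$.

The second condition and the formula for $\mathrm{SNR}$ are those of Saberi et al. (2023). The first is their bound on the largest facet, summed over the $K+1$ facets. The class therefore contains all of their simplices. The definition gives
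$$
\sigma P(A)\le(K+1)\,\underline\theta\,\bar\theta/\mathrm{SNR}.\tag{2}
$$

### 2.1. Problem Definition

The *denoising problem* is to find how small $D_\sigma(A,B)$ can be when $D(A,B)\ge\varepsilon$.

In the *learning problem*, the learner knows $\sigma$ and a convex body $A_0$. The unknown body is an affine image of $A_0$ that is $(\underline\theta,\bar\theta)$-isoperimetric, has a prescribed $\mathrm{SNR}$, and contains the origin. The last condition only serves to bound its location. From $n$ samples of (1), the learner must output a distribution within total variation distance $\varepsilon$ of $f_A$, with probability at least $2/3$. Let $n^*(K,\mathrm{SNR},\varepsilon)$ be the least $n$ for which this is possible for every $A_0$. Taking $A_0$ to be a simplex gives the problem of learning simplices.

## 3. Denoising of Convex Bodies

The section proceeds as follows.

(*Simplices*): We show why a new denoising inequality is needed.

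(*Recovery*): We prove one that holds for all convex bodies.

(*Construction*): We build bodies that attain it.

(*Learning*): We convert both bounds into sample sizes.

### 3.1. The Case of Simplices

**Theorem 3.1** (Loss for Regular Simplices). *For every regular simplex $\mathcal S\subset\mathbb R^K$ there is a vector $\boldsymbol v$ such that, at every noise level,*
$$
D(\mathcal S,\mathcal S+\boldsymbol v)\ge1-1/e,\qquad D_\sigma(\mathcal S,\mathcal S+\boldsymbol v)\le C\sqrt{\mathrm{SNR}/K}.
$$

The proof is in Appendix A. Regular simplices are isoperimetric with absolute constants. At $\mathrm{SNR}=\sqrt K$ the noisy distance is $O(K^{-1/4})$, while the clean distance is constant. For volume one, the clean $\ell_2$ distance is $\sqrt{2D}>1$. Thus Theorem 3.8 of Saberi et al. (2023) fails in both distances. Here we read its factor as $e^{O(K/\mathrm{SNR}^2)}$ with a constant independent of $K$, as its application requires.

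Their Fourier argument needs a fixed share of the energy of every difference $f_A-f_B$ to lie in one bounded set of frequencies. Small translations violate this. For $g=f_A-f_{A+\boldsymbol v}$ we have $|\hat g(\boldsymbol\omega)|\le|\boldsymbol\omega||\boldsymbol v|$, while $\|g\|_2^2$ is of order $|\boldsymbol v|$. The frequency scale must therefore depend on the distance between the bodies.

### 3.2. Recovery

The next lemma identifies that scale. Its proof is in Appendix B.

**Lemma 3.2** (Smoothing at the Square-root Scale). *Let $A,B$ be convex bodies with $|A|\ge|B|$, $P(A),P(B)\le P$ and $D(A,B)=\varepsilon>0$. Put $s=\sqrt\varepsilon/(4P)$. There is a set $\Omega$ with*
$$
|\Omega|\le2e|B|\qquad\text{and}\qquad\Big|\int_\Omega(f_A-f_B)*G_s\Big|\ge\frac\varepsilon3 .
$$

**Theorem 3.3** (Recovery of Convex Bodies from Gaussian Noise). *Let $A,B\subset\mathbb R^K$ be convex bodies with $P(A),P(B)\le P$ and $D(A,B)\ge\varepsilon>0$. For every $\sigma>0$,*
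$$
D_\sigma(A,B)\ \ge\ \frac\varepsilon3\Big(\frac{\varepsilon}{100}\Big)^{16\sigma^2P^2/\varepsilon}.\tag{3}
$$

*Proof.* The right side increases with $\varepsilon\in(0,1]$, so we may assume $D(A,B)=\varepsilon$. We may also assume $|A|\ge|B|$. Let $s$ be as in Lemma 3.2. If $\sigma\le s$, then $D_\sigma\ge D_s\ge\varepsilon/3$.

Otherwise put $q=\sigma^2/s^2=16\sigma^2P^2/\varepsilon>1$ and $g=f_A-f_B$. Define
$$
F(t)=\|g*G_{\sqrt t}\|_2^2=(2\pi)^{-K}\int|\hat g(\boldsymbol\omega)|^2e^{-t|\boldsymbol\omega|^2}d\boldsymbol\omega .
$$
Since $\|g\|_\infty\le1/|B|$, we have $F(0)\le2\varepsilon/|B|$ and $F(\sigma^2)\le2D_\sigma(A,B)/|B|$. Lemma 3.2 and Cauchy–Schwarz give $F(s^2)\ge\varepsilon^2/(50|B|)$.

Jensen's inequality for the probability measure proportional to $|\hat g|^2$ gives $F(\sigma^2)/F(0)\ge(F(s^2)/F(0))^q$. Hence
$$
\frac{2D_\sigma(A,B)}{|B|}\ge F(s^2)\Big(\frac{F(s^2)}{F(0)}\Big)^{q-1}\ge\frac{\varepsilon^2}{50|B|}\Big(\frac\varepsilon{100}\Big)^{q-1}=\frac{2\varepsilon}{|B|}\Big(\frac\varepsilon{100}\Big)^{q}.\qquad\square
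$$

### 3.3. Construction

All our exponential examples come from one lemma, which reduces the problem to one-dimensional integrals.

Fix $\alpha\in(0,1/3]$ and a closed symmetric interval $I$, possibly $\mathbb R$. Fix a symmetric real random variable $U$ with finite moment generating function $M(x)=\mathbb Ee^{Ux}$. The function $M$ is even, log-convex and at least $1$. Assume $0<Z:=\int_IM^{-\alpha}<\infty$, and define
$$
b(x,x')=\frac{M\big((x+x')/2\big)}{\sqrt{M(x)M(x')}}\le1,
$$
$$
J_k(y)=\iint_{I^2}\frac{b(x,x')\,G_\sigma(y-x)\,G_\sigma(y-x')}{\big(M(x)M(x')\big)^{k\alpha/2}}\,dx\,dx',
$$
$$
\beta=\frac1Z\int_IM^{-2\alpha},\qquad\gamma=\frac1Z\int_{\mathbb R}(J_1J_3)^{1/4}.
$$
Let $\boldsymbol u\in\mathbb R^K$ have independent coordinates distributed as $U$.

**Lemma 3.4** (Random Bodies with Hidden Asymmetry). *There is a probability law $\mathbb Q$ on convex bodies $A\subseteq I^K$ with the following properties.*

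1. *$\mathbb E_{\mathbb Q}f_A(\boldsymbol x)=Z^{-K}\prod_iM(x_i)^{-\alpha}$ for almost every $\boldsymbol x\in I^K$.*
2. *For every convex body $L\subseteq I^K$, we have $\mathbb Q(L\not\subseteq A)\le\beta^K\big(\mathbb Ee^{h_L(\boldsymbol u)}\big)^\alpha$.*
3. *If $\beta^K\le1/2$, then with probability at least $\alpha/16$,*
$$
D(A,-A)\ge\alpha/8\qquad\text{and}\qquad\max_{\boldsymbol\Pi}D_\sigma(A,\boldsymbol\Pi A)\le48\,\alpha^{-1/2}\gamma^K .
$$
*Here $\boldsymbol\Pi$ ranges over the signed permutation matrices, which include $-\boldsymbol I$.*

The body is an intersection of half-spaces whose normals are copies of $\boldsymbol u$. The product $\prod_ib(x_i,x_i')$ controls the chance that one half-space excludes both $\boldsymbol x$ and $\boldsymbol x'$. When it is small, membership of the two points is nearly independent, and the noise averages the randomness away. The proof is in Appendix B.

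A Gaussian choice of $U$ gives round bodies.

**Theorem 3.5** (Tightness of the Recovery Bound). *Let $0<\varepsilon\le1/128$, $K\ge11\log(4/\varepsilon)$ and $\sigma>0$. There is a convex body with $\frac12\sqrt K\,\mathbb B^K\subseteq A\subseteq8\sqrt K\,\mathbb B^K$ such that*
$$
D(A,-A)\ge\varepsilon,\qquad D_\sigma(A,-A)\le\frac{17}{\sqrt\varepsilon}\exp\Big(-\frac K{160}\min\Big\{\frac{\sigma^2}\varepsilon,8\Big\}\Big).
$$

This body has $P(A)\le2\sqrt K$. By rescaling, for all $\sigma,P>0$ we obtain a body with $P(A)\le P$, $D(A,-A)\ge\varepsilon$ and
$$
D_\sigma(A,-A)\le\frac{17}{\sqrt\varepsilon}\exp\Big(-\frac1{640}\min\Big\{\frac{\sigma^2P^2}{\varepsilon},K\Big\}\Big).
$$
So the powers of $\sigma$, $P$ and $\varepsilon$ in the exponent of (3) are all optimal. The next theorem shows that nothing is lost in (2) either.

**Theorem 3.6** (Tightness for Isoperimetric Bodies). *There is an absolute constant $\theta_0$ with the following property. Let $0<\varepsilon\le1/128$ and $K\ge22\log(4/\varepsilon)$, and prescribe any value of $\mathrm{SNR}$. There is a $(\theta_0,\theta_0)$-isoperimetric body $A$ containing the origin such that, at this $\mathrm{SNR}$,*
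$$
D(A,-A)\ge\varepsilon,\qquad D_\sigma(A,-A)\le\frac{17}{\sqrt\varepsilon}\exp\Big(-\frac1{160}\min\Big\{\frac{K^2}{\varepsilon\,\mathrm{SNR}^2},K\Big\}\Big).
$$

That body is much thinner in some directions than in others. One might hope that a well-conditioned covariance restores the threshold $\sqrt K$. A three-valued choice of $U$ shows that it does not.

**Theorem 3.7** (Bodies with Identity Covariance). *There are absolute constants $c,C>0$ such that, whenever $C\le\mathrm{SNR}\le K/C$, there are congruent $(C,C)$-isoperimetric bodies $A,B\subset\mathbb R^K$, both with identity covariance, for which*
$$
D(A,B)\ge c,\qquad D_\sigma(A,B)\le e^{-cK/\mathrm{SNR}}.
$$
*For these bodies $\mathrm{SNR}\asymp1/\sigma$, so it also measures the ratio of signal to noise standard deviation in every direction.*

Theorems 3.5–3.7 are proved in Appendix A.

### 3.4. Learning

**Theorem 3.8** (Sample Complexity for a Known Convex Shape). *Let $\underline\theta,\bar\theta\ge\theta_0$, $0<\varepsilon\le1/384$ and $K\ge22\log(4/\varepsilon)$. Put $\mathcal E=K^2/(\varepsilon\,\mathrm{SNR}^2)$. Then*
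$$
\frac{\sqrt\varepsilon}{30}\,e^{\min\{\mathcal E,K\}/480}\ \le\ n^*(K,\mathrm{SNR},\varepsilon)\ \le\ \frac{CK^2\log(K/\varepsilon)}{\varepsilon^2}\,e^{C\mathcal E\log(1/\varepsilon)},
$$
*where $C$ depends only on $\underline\theta\bar\theta$.*

The upper bound uses the quantization and density selection scheme of Saberi et al. (2023), with Theorem 3.3 as its last step. The proof is in Appendix A.

In particular, $\tilde O(K^2/\varepsilon^2)$ samples suffice for every convex shape once $\mathrm{SNR}\ge K\sqrt{\log(1/\varepsilon)/\varepsilon}$. For fixed $\varepsilon$, the sample size $n^*$ is polynomial in $K$ if and only if $\mathrm{SNR}=\Omega(K/\sqrt{\log K})$.

## 4. Conclusions

At fixed accuracy, the ratio of surface area to volume determines how much Gaussian noise can hide about a convex body, for all noise levels with $\sigma P\le\sqrt K$. Under the isoperimetric assumption the resulting exponent is $K^2/\mathrm{SNR}^2$. Any better guarantee for simplices must therefore use more than convexity, isoperimetry and the number of parameters.

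Two gaps remain. The exponents in Theorems 3.3 and 3.5 differ by a factor $\log(1/\varepsilon)$. For isoperimetric bodies with identity covariance, we have shown that the loss is bounded exactly when $\mathrm{SNR}=\Omega(K)$, but below that point the exponent is only known to lie between $K/\mathrm{SNR}$ and $K^2/\mathrm{SNR}^2$.

## References

- Boushehrian, A. and Najafi, A. (2025). Robust learnability of sample-compressible distributions under noisy or adversarial perturbations. arXiv:2506.06613.
- Brunel, V.-E., Klusowski, J. M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli* 27. arXiv:1804.09879.
- Calmon, F. P., Polyanskiy, Y. and Wu, Y. (2018). Strong data processing inequalities for input constrained additive noise channels. *IEEE Trans. Inform. Theory* 64. arXiv:1512.06429.
- de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12.
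- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Goyal, N. and Rademacher, L. (2009). Learning convex bodies is hard. *COLT*. arXiv:0904.1227.
- Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
- Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.
- Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118.
- Li, J., Guo, Y. and Zeng, Z. (2026). Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Merriman, B., Bence, J. and Osher, S. (1992). Diffusion generated motion by mean curvature. UCLA CAM report.
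- Najafi, A. et al. (2021). On statistical learning of simplices: Unmixing problem revisited. *Ann. Statist.* 49.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807.
- Saberi, A. H., Najafi, A., Motahari, S. A. and Khalaj, B. H. (2023). Sample complexity bounds for learning high-dimensional simplices in noisy regimes. *ICML*. arXiv:2209.05953.
- Saberi, A. H., Najafi, A., Motahari, S. A. and Khalaj, B. H. (2025). Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.
- Smith, R. L. (1990). Max-stable processes and spatial extremes. Manuscript.

## Appendix A. Proof of Theorems

### Proof of Theorem 3.1

Let $\boldsymbol v_0,\dots,\boldsymbol v_K$ be the vertices, let $\mathcal L$ be the edge length, and put $k=\lfloor(K+1)/2\rfloor\ge K/2$. Set $\boldsymbol v=\sum_i\delta_i\boldsymbol v_i$, where $k$ of the $\delta_i$ equal $1/(Kk)$, another $k$ equal $-1/(Kk)$, and any remaining one is zero.

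In barycentric coordinates, $\mathcal S\cap(\mathcal S+\boldsymbol v)$ is given by $\phi_i\ge\max(\delta_i,0)$. It is a copy of $\mathcal S$ scaled by $1-1/K$, so $D=1-(1-1/K)^K\ge1-1/e$. Also,
$$
|\boldsymbol v|^2=\tfrac12\mathcal L^2\sum_i\delta_i^2\le2\mathcal L^2/K^3 .
$$

Let $p=f_{\mathcal S}*G_\sigma$. The symmetry group of $\mathcal S$ acts irreducibly, so the Fisher information matrix $\int\nabla p\,\nabla p^T/p$ equals $j\boldsymbol I$ for some $j$. By Cauchy–Schwarz,
$$
D_\sigma(\mathcal S,\mathcal S+\boldsymbol v)\le\tfrac12\int|\langle\boldsymbol v,\nabla p\rangle|\le\tfrac12|\boldsymbol v|\sqrt j .
$$

We claim that the uniform law on $[0,\ell]$ convolved with $\mathcal N(0,\sigma^2)$ has Fisher information at most $C/(\ell\sigma)$. By scaling, take $\sigma=1$. For $\ell\le1$, the information is at most that of the Gaussian, which is $1$. For $\ell\ge1$, the density $r(y)=(\Phi(y)-\Phi(y-\ell))/\ell$ is symmetric about $\ell/2$. On $y\le\ell/2$ we have $0\le\ell r'\le\varphi$, and log-concavity of $\Phi$ gives
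$$
\frac{\Phi(y-\ell)}{\Phi(y)}\le\frac{\Phi(-\ell/2)}{\Phi(\ell/2)}<\frac12 .
$$
Thus $\int r'^2/r\le(4/\ell)\int\varphi^2/\Phi$. The last integral is finite, which proves the claim.

Now decompose $f_{\mathcal S}$ into uniform laws on chords parallel to one edge. The mean of $1/\ell$ over these chords is the volume of the projection of $\mathcal S$ along the edge, divided by $|\mathcal S|$. This equals $K/\mathcal L$. Fisher information in a fixed direction is convex in the density, so $j\le CK/(\mathcal L\sigma)$. Therefore $D_\sigma^2\le C\mathcal L/(K^2\sigma)=C\,\mathrm{SNR}/K$. $\square$

### Proof of Theorem 3.5

Put $\alpha=8\varepsilon\le1/16$. By monotonicity in $\sigma$ we may assume $\sigma^2\le\alpha$. Apply Lemma 3.4 with $I=\mathbb R$ and $U\sim\mathcal N(0,1/\alpha)$. Then
$$
M(x)=e^{x^2/(2\alpha)},\quad Z=\sqrt{2\pi},\quad\beta=2^{-1/2},\quad b(x,x')=e^{-(x-x')^2/(8\alpha)} .
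$$

*The value of $\gamma$.* In the integral defining $J_k(y)$, the variables $(x+x')/\sqrt2$ and $(x-x')/\sqrt2$ are independent, with laws $\mathcal N(\sqrt2y,\sigma^2)$ and $\mathcal N(0,\sigma^2)$. Hence
$$
J_k(y)=\Big(1+\frac{k\sigma^2}2\Big)^{-1/2}\Big(1+\frac{k\sigma^2}2+\frac{\sigma^2}{2\alpha}\Big)^{-1/2}\exp\Big(-\frac{ky^2}{2+k\sigma^2}\Big).
$$
It follows that $(J_1J_3)^{1/4}\le(1+\frac{\sigma^2}{2\alpha})^{-1/4}e^{-y^2/(2+3\sigma^2)}$. Using $\log(1+z)\ge0.8z$ on $[0,1/2]$, we get
$$
\gamma\le\Big(1+\frac{\sigma^2}{2\alpha}\Big)^{-1/4}\Big(1+\frac{3\sigma^2}2\Big)^{1/2}\le\exp\Big(-\frac{\sigma^2}{10\alpha}+\frac{3\sigma^2}4\Big)\le e^{-\sigma^2/(20\alpha)} .
$$
By part 3 of the lemma, both distance bounds of the theorem hold with probability at least $\varepsilon/2$.

*The inner ball.* Let $r=\sqrt K/2$. Gaussian concentration gives $\mathbb Ee^{r|\boldsymbol u|}\le\exp(r\sqrt{K/\alpha}+r^2/(2\alpha))$. The $\alpha$-th power of this is at most $e^{K/4}$. By part 2,
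$$
\mathbb Q(r\mathbb B^K\not\subseteq A)\le2^{-K/2}e^{K/4}\le e^{-K/11}.
$$

*The outer ball.* By part 1, $\mathbb E_{\mathbb Q}f_A$ is the standard Gaussian density. So $X=\int f_A(\boldsymbol x)e^{|\boldsymbol x|^2/4}d\boldsymbol x$ has mean $2^{K/2}$, and $X\le e^K$ outside an event of probability at most $e^{-K/2}$.

Suppose $X\le e^K$. By Jensen's inequality the centroid $\boldsymbol a$ of $A$ satisfies $|\boldsymbol a|\le2\sqrt K$. For $\boldsymbol z\in A$, the subset $(\boldsymbol z+A)/2$ of $A$ has relative volume $2^{-K}$ and centroid $(\boldsymbol z+\boldsymbol a)/2$. Jensen's inequality on this subset gives $2^{-K}e^{|\boldsymbol z+\boldsymbol a|^2/16}\le e^K$. Hence $|\boldsymbol z+\boldsymbol a|\le6\sqrt K$ and $|\boldsymbol z|\le8\sqrt K$.

The two failure probabilities sum to less than $2e^{-K/11}\le\varepsilon/2$. Some body therefore has all the required properties. $\square$

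### Proof of Theorem 3.6

Let $m=\lceil K/2\rceil$. Apply Theorem 3.5 in $\mathbb R^m$ at noise level $2\sqrt m/\mathrm{SNR}$, and scale the body by $m^{-1/2}$. This gives a body $A_1$ with $\frac12\mathbb B^m\subseteq A_1\subseteq8\mathbb B^m$ and $D(A_1,-A_1)\ge\varepsilon$. At every noise level $\sigma\ge2/\mathrm{SNR}$ it satisfies
$$
D_\sigma(A_1,-A_1)\le\frac{17}{\sqrt\varepsilon}\exp\Big(-\frac1{160}\min\Big\{\frac{4m^2}{\varepsilon\,\mathrm{SNR}^2},8m\Big\}\Big).
$$

Put $A=A_1\times K\mathbb B^{K-m}$. Then $P(A)\le2m+1$ and $2K\le\mathcal L(A)\le2K+16$. Since $|\mathbb B^k|^{1/k}\asymp k^{-1/2}$, we have $|A|^{1/K}\asymp K^{(K-2m)/(2K)}\asymp1$. So $A$ is isoperimetric with absolute constants.

The prescribed ratio corresponds to $\sigma=\mathcal L(A)/(K\,\mathrm{SNR})\ge2/\mathrm{SNR}$. The bodies $A$ and $-A$ share their second factor, so their distances are those of $A_1$ and $-A_1$. $\square$

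### Proof of Theorem 3.7

We first construct a body in $\mathbb R^m$, with $m=\lceil K/2\rceil$, for a noise level $\eta$. We assume that $\eta$ is below a small absolute constant and that $m\eta$ is above a large one.

Apply Lemma 3.4 at noise level $\eta$ with $I=[-1,1]$. Put $q=1/\cosh(1/\eta)$. Let $U=0$ with probability $1-q$, and $U=\pm1/\eta$ with probability $q/2$ each. The absolute constant $\alpha$ is chosen below. On $I$,
$$
M(x)=1-q+q\cosh(x/\eta)\in[1,2],\qquad\int_I(M-1)\le2\eta .
$$
Since $M^{-\alpha}\ge1-\alpha(M-1)$, we have $2-2\alpha\eta\le Z\le2$.

*The value of $\beta$.* On $I'=[1-\eta,1]$ we have $qe^{x/\eta}\ge1/e$, so $M\ge1.1$ there for small $\eta$. Therefore
$$
1-\beta=Z^{-1}\int_IM^{-\alpha}(1-M^{-\alpha})\ge c_1\alpha\eta
$$
for an absolute $c_1>0$.

*The value of $\gamma$.* The quantity $(\log M)''(x)$ is the variance of $U$ under the law tilted by $e^{Ux}$. For $x\in I'$, this law gives mass at least $0.45$ to $0$ and at least $1/(4e)$ to $1/\eta$. So $(\log M)''\ge1/(25\eta^2)$ on $I'$, and
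$$
b(x,x')\le e^{-(x-x')^2/(200\eta^2)}\qquad\text{for }x,x'\in I'.
$$
Let $p=\boldsymbol 1_I*G_\eta\le1$ and $\Delta(y)=\iint_{I^2}(1-b)\,G_\eta(y-x)G_\eta(y-x')\,dx\,dx'$. Since $M\ge1$, we have $J_k\le p^2-\Delta$. Hence $(J_1J_3)^{1/4}\le p-\Delta/2$. Restricting to $I'\times I'$ and rescaling by $\eta$ gives
$$
\int\Delta=\iint_{I^2}(1-b)\,G_{\sqrt2\eta}(x-x')\,dx\,dx'\ge c_2\eta
$$
for an absolute $c_2>0$. Fix $\alpha=\min\{c_2/8,1/3\}$. Then
$$
\gamma\le\frac{2-c_2\eta/2}{2-2\alpha\eta}\le1-\frac{c_2\eta}8 .
$$

*The choice of body.* For $L=[-\frac12,\frac12]^m$ and small $\eta$,
$$
\mathbb Ee^{h_L(\boldsymbol u)}=\big(1-q+qe^{1/(2\eta)}\big)^m\le\exp\big(2me^{-1/(2\eta)}\big)\le e^{c_1m\eta/2}.
$$
So $\mathbb Q(L\not\subseteq A)\le e^{-c_1\alpha m\eta/2}$. For large $m\eta$ this is less than $\alpha/16$, and $\beta^m\le1/2$. Part 3 of the lemma now yields a body with $L\subseteq A_1\subseteq[-1,1]^m$ and
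$$
D(A_1,-A_1)\ge\alpha/8,\qquad\max_{\boldsymbol\Pi}D_\eta(A_1,\boldsymbol\Pi A_1)\le e^{-cm\eta}\le\tfrac12 .\tag{4}
$$

*Its covariance.* Let $\boldsymbol\Sigma$ be the covariance of $f_{A_1}$. We have $\operatorname{tr}\boldsymbol\Sigma\le m$. Since $|A_1|\ge1$ and the Gaussian maximizes entropy, we also have $\operatorname{tr}\boldsymbol\Sigma\ge m/(2\pi e)$.

A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). Suppose two such laws, with standard deviations $s$ and $s'$, are at total variation distance at most $1/2$. By Chebyshev's inequality, some interval of length $4s$ has mass at least $3/4$ under the first law. It then has mass at least $1/4$ under the second, so $s'\le16s$.

By (4), this applies to the marginals of the log-concave density $f_{A_1}*G_\eta$ in any unit directions $\boldsymbol w$ and $\boldsymbol\Pi\boldsymbol w$. Averaging over $\boldsymbol\Pi$ shows that $\boldsymbol w^T\boldsymbol\Sigma\boldsymbol w+\eta^2$ is within a factor $256$ of $\operatorname{tr}\boldsymbol\Sigma/m+\eta^2$. For small $\eta$, the eigenvalues of $\boldsymbol T=\boldsymbol\Sigma^{-1/2}$ therefore lie in $[1/C_1,C_1]$ for an absolute $C_1$.

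*The final bodies.* Let $\mathcal S$ be a regular simplex with identity covariance in dimension $k=K-m$. It has inradius at least $1$, edge length $\sqrt{2(k+1)(k+2)}\ge K/2$, and $|\mathcal S|^{1/k}\asymp1$. Put
$$
A=\boldsymbol TA_1\times\mathcal S,\qquad B=(-\boldsymbol TA_1)\times\mathcal S .
$$
These bodies are congruent and have identity covariance. They satisfy $P(A)\le CK$, $|A|^{1/K}\asymp1$ and $K/2\le\mathcal L(A)\le CK$. So they are isoperimetric with absolute constants, and $\mathrm{SNR}\asymp1/\sigma$.

Take $\eta=1/(2C_1\mathrm{SNR})$. Our assumptions on $\eta$ hold when $C\le\mathrm{SNR}\le K/C$ for large enough $C$. The noise level is $\sigma\ge1/(2\,\mathrm{SNR})\ge\|\boldsymbol T\|\eta$, so $\sigma^2\boldsymbol I-\eta^2\boldsymbol T^2$ is positive semidefinite. Data processing gives $D_\sigma(A,B)\le D_\eta(A_1,-A_1)$, while $D(A,B)=D(A_1,-A_1)$. Now (4) finishes the proof. $\square$

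### Proof of Theorem 3.8

*Lower bound.* Take $A$ from Theorem 3.6 with $3\varepsilon$ in place of $\varepsilon$, and let $A_0=A$. Both $A$ and $-A$ are admissible, and $D(A,-A)>2\varepsilon$. A learner therefore tells them apart with probability at least $2/3$ under each. This requires $nD_\sigma(A,-A)\ge1/3$, which gives the bound.

*Upper bound.* Every admissible body lies in $R\,\mathbb B^K$ with $R=K\sigma\,\mathrm{SNR}$. By (2), it satisfies $P(A)\le P:=K(K+1)\underline\theta\bar\theta/R$. Let $\delta$ be the right side of (3) for this $P$.

By John's theorem we may assume $\mathbb B^K\subseteq A_0\subseteq K\mathbb B^K$. Describe an image $\boldsymbol TA_0+\boldsymbol a$ by the pair $(\boldsymbol T,\boldsymbol a)$, with norm $K\|\boldsymbol T\|+|\boldsymbol a|$. Admissible pairs have norm at most $(K+1)R$. Put $\eta=\delta/(16P)$ and take a maximal $\eta$-separated set of admissible pairs. Its size is
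$$
N\le\big(1+2(K+1)R/\eta\big)^{K^2+K}.
$$
Every admissible body is within Hausdorff distance $\eta$ of one of these candidates. By (5) below, it is within total variation distance $e^{P\eta}-1\le\delta/8$ of that candidate. The same holds after adding noise.

We use Theorem 6.3 of Devroye and Lugosi (2001) in the following form. Given $N$ densities and $\log(9N^2)/(2\xi^2)$ samples from an unknown law, one can select, with probability at least $2/3$, a density whose total variation error is at most three times the best error plus $4\xi$.

Apply this to the noisy candidates with $\xi=\delta/8$. The selected body satisfies $D_\sigma(\hat A,A)<\delta$, so $D(\hat A,A)<\varepsilon$ by Theorem 3.3. The sample size is $O(K^2\delta^{-2}\log(KRP/\delta))$. Finally, $RP\le CK^2$ and $\delta^{-1}\le(3/\varepsilon)e^{C\mathcal E\log(1/\varepsilon)}$, which gives the stated bound. $\square$

## Appendix B. Proof of Lemmas

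### Proof of Lemma 3.2

Define the signed distance and the parallel bodies of $A$ by
$$
\rho_A(\boldsymbol x)=\max_{|\boldsymbol w|=1}\big(\langle\boldsymbol w,\boldsymbol x\rangle-h_A(\boldsymbol w)\big),\qquad A_t=\{\rho_A\le t\},\quad t\in\mathbb R .
$$
For $t\ge0$ we have $A_t=A+t\mathbb B^K$. Since $\rho_A$ is convex, the Brunn–Minkowski inequality shows that $\log|A_t|$ is concave in $t$. Its right derivative at $0$ is $P(A)$, so
$$
|A_t|\le|A|e^{tP(A)}\qquad\text{for all }t\in\mathbb R.\tag{5}
$$

*Comparison with parallel bodies.* Let $\xi\sim\mathcal N(0,1)$, and define
$$
u=\boldsymbol 1_A*G_s,\qquad\bar u(\boldsymbol x)=\Phi(-\rho_A(\boldsymbol x)/s)=\mathbb P(\boldsymbol x\in A_{s\xi}).
$$
Define $v$ and $\bar v$ in the same way for $B$. The body $A$ lies in the supporting half-space whose normal attains $\rho_A(\boldsymbol x)$. Hence $u\le\bar u$, and likewise $v\le\bar v$. Since $sP=\sqrt\varepsilon/4\le1/4$, inequality (5) gives
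$$
\int(\bar u-u)=\mathbb E|A_{s\xi}|-|A|\le|A|\big(e^{\varepsilon/32}-1\big)\le0.032\,\varepsilon|A|,\tag{6}
$$
$$
\int_{B^c}\bar v\le|B|\,\mathbb E(e^{\xi/4}-1)_+=|B|\big(e^{1/32}\Phi(\tfrac14)-\tfrac12\big)\le0.118|B|.\tag{7}
$$

*Outer parallel bodies keep their difference.* We claim that
$$
|A_t\setminus B_t|\ge|A\setminus B|=\varepsilon|A|\qquad\text{for }t\ge0.\tag{8}
$$
Outside $B$, the function $\rho_B$ is the distance to $B$. Its gradient is the unit vector pointing away from the nearest point of $B$. Put $T(\boldsymbol x)=\boldsymbol x+t\nabla\rho_B(\boldsymbol x)$. For $\boldsymbol x\in A\setminus B$, we have $T(\boldsymbol x)\in A_t$ and $\rho_B(T(\boldsymbol x))=\rho_B(\boldsymbol x)+t>t$. So $T$ maps $A\setminus B$ into $A_t\setminus B_t$.

The gradient of a convex function is monotone, so $|T(\boldsymbol x)-T(\boldsymbol x')|\ge|\boldsymbol x-\boldsymbol x'|$. The inverse of $T$ is therefore $1$-Lipschitz and does not increase volume. This proves (8).

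*The case $|B|\ge|A|/2$.* Let
$$
\Omega=\{\boldsymbol x\in A_{1/P}\setminus B:\ \rho_A(\boldsymbol x)<\rho_B(\boldsymbol x)\}.
$$
By (5), $|\Omega|\le e|A|\le2e|B|$. On $\Omega$ we have $\bar u(\boldsymbol x)-\bar v(\boldsymbol x)=\mathbb P(\boldsymbol x\in A_{s\xi}\setminus B_{s\xi})$. Moreover, $A_{s\xi}\setminus B_{s\xi}\subseteq\Omega$ whenever $0\le\xi\le4$. By (8),
$$
\int_\Omega(\bar u-\bar v)\ge\mathbb P(0\le\xi\le4)\,\varepsilon|A|\ge0.499\,\varepsilon|A| .
$$
Also $1-|B|/|A|\le\varepsilon$. With (6) and (7), this gives
$$
\begin{aligned}
\int_\Omega\Big(\frac u{|A|}-\frac v{|B|}\Big)&\ge\frac1{|A|}\int_\Omega(\bar u-\bar v)-\frac1{|A|}\int(\bar u-u)-\Big(\frac1{|B|}-\frac1{|A|}\Big)\int_{B^c}\bar v\\
&\ge(0.499-0.032-0.118)\,\varepsilon\ \ge\ \varepsilon/3 .
\end{aligned}
$$

*The case $|B|<|A|/2$.* Take $\Omega=B$. By (7), $\int_Bv/|B|\ge0.882$, while $\int_Bu/|A|\le|B|/|A|<1/2$. The difference exceeds $1/3\ge\varepsilon/3$. $\square$

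### Proof of Lemma 3.4

For vectors, write $M(\boldsymbol x)=\prod_iM(x_i)=\mathbb Ee^{\langle\boldsymbol u,\boldsymbol x\rangle}$ and $b(\boldsymbol x,\boldsymbol x')=\prod_ib(x_i,x_i')$. Let $\mu$ be the probability density $Z^{-K}M^{-\alpha}$ on $I^K$. Then $\mathbb E_\mu M^{-\alpha}=\beta^K$.

*The random sets.* Let $\{(\boldsymbol u_j,r_j)\}$ be a Poisson process on $\mathbb R^K\times(0,\infty)$ whose intensity is the law of $\boldsymbol u$ times Lebesgue measure. Denote its law by $\mathbb P$. For $\tau>0$, write $t=\tau^{1/\alpha}$ and define the closed convex set
$$
\mathcal C_\tau=\{\boldsymbol x\in I^K:\ te^{\langle\boldsymbol u_j,\boldsymbol x\rangle}\le r_j\text{ for all }j\}.
$$
A point $\boldsymbol x\in I^K$ lies in $\mathcal C_\tau$ exactly when the process avoids the region $R_{\boldsymbol x}=\{(\boldsymbol u,r):r<te^{\langle\boldsymbol u,\boldsymbol x\rangle}\}$. With $M=M(\boldsymbol x)$ and $M'=M(\boldsymbol x')$, we obtain
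$$
\mathbb P(\boldsymbol x\in\mathcal C_\tau)=e^{-tM},\qquad\mathbb P(\boldsymbol x,\boldsymbol x'\in\mathcal C_\tau)=e^{-t(M+M'-H)},\tag{9}
$$
where
$$
H=\mathbb E\min\big\{e^{\langle\boldsymbol u,\boldsymbol x\rangle},e^{\langle\boldsymbol u,\boldsymbol x'\rangle}\big\}\le\min\Big\{M,\ M',\ M\Big(\frac{\boldsymbol x+\boldsymbol x'}2\Big)\Big\}.\tag{10}
$$
For $a>0$ and $k\in\{1,2,3\}$, the substitution $t=\tau^{1/\alpha}$ gives
$$
\int_0^\infty\tau^{k-1}e^{-ta}\,d\tau=\frac{\Gamma(1+k\alpha)}{k\,a^{k\alpha}},\qquad\int_0^\infty\tau^{k-1}\,ta\,e^{-ta}\,d\tau=\frac{\alpha\,\Gamma(1+k\alpha)}{a^{k\alpha}} .\tag{11}
$$
Since $k\alpha\le1$, we have $0.88\le\Gamma(1+k\alpha)\le1$.

*The law $\mathbb Q$ and part 1.* By (9) and (11),
$$
W:=\int_0^\infty\mathbb E|\mathcal C_\tau|\,d\tau=\Gamma(1+\alpha)Z^K .
$$
Choose $\tau$ and the process jointly from the probability measure $\mathbb Q=W^{-1}|\mathcal C_\tau|\,d\tau\,d\mathbb P$, and put $A=\mathcal C_\tau$. Almost surely $A$ has positive finite volume, so it is a convex body. For almost every $\boldsymbol x\in I^K$,
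$$
\mathbb E_{\mathbb Q}f_A(\boldsymbol x)=W^{-1}\int_0^\infty e^{-tM(\boldsymbol x)}d\tau=\mu(\boldsymbol x).
$$

*Part 2.* The event $L\not\subseteq\mathcal C_\tau$ requires a point of the process in the region $\{r<te^{h_L(\boldsymbol u)}\}$. This region has intensity $t\lambda$, where $\lambda=\mathbb Ee^{h_L(\boldsymbol u)}$. If also $\boldsymbol x\in\mathcal C_\tau$, that point lies outside $R_{\boldsymbol x}$. Independence on disjoint regions gives
$$
\mathbb P(\boldsymbol x\in\mathcal C_\tau,\ L\not\subseteq\mathcal C_\tau)\le e^{-tM}\min\{1,t\lambda\}\le e^{-tM}\tau\lambda^\alpha .
$$
Integrating over $\boldsymbol x$ and $\tau$ with (11),
$$
\mathbb Q(L\not\subseteq A)\le\frac{\Gamma(1+2\alpha)}{2\Gamma(1+\alpha)}\,\lambda^\alpha\beta^K\le\lambda^\alpha\beta^K .
$$

*The clean distance.* For $\boldsymbol x'=-\boldsymbol x$ we have $M'=M$ and $H\le1$. Since $D(A,-A)=|A\setminus(-A)|/|A|$, equations (9) and (11) give
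$$
\mathbb E_{\mathbb Q}D(A,-A)\ge\frac1W\int_{I^K}\int_0^\infty\big(e^{-tM}-e^{-t(2M-1)}\big)\,d\tau\,d\boldsymbol x=\mathbb E_\mu\big[1-(2-1/M)^{-\alpha}\big].
$$
By concavity, $1-(1+z)^{-\alpha}\ge z(1-2^{-\alpha})\ge\alpha z/2$ for $z\in[0,1]$. Also $1/M\le M^{-\alpha}$. The expectation is therefore at least $\frac\alpha2(1-\beta^K)\ge\alpha/4$. Because $D\le1$,
$$
\mathbb Q\big(D(A,-A)\ge\alpha/8\big)\ge\alpha/8 .\tag{12}
$$

*The noisy distance.* Let $p_\tau=e^{-tM}\boldsymbol 1_{I^K}$, which is the mean of $\boldsymbol 1_{\mathcal C_\tau}$ under $\mathbb P$. Put
$$
Y=\|(\boldsymbol 1_{\mathcal C_\tau}-p_\tau)*G_\sigma\|_1/|\mathcal C_\tau| .
$$
The function $p_\tau*G_\sigma$ is invariant under signed permutations. By the triangle inequality, $D_\sigma(A,\boldsymbol\Pi A)\le Y$ for every $\boldsymbol\Pi$.

Let $V_\tau(\boldsymbol y)$ be the variance of $(\boldsymbol 1_{\mathcal C_\tau}*G_\sigma)(\boldsymbol y)$ under $\mathbb P$. The factor $|\mathcal C_\tau|$ in $\mathbb Q$ cancels the denominator of $Y$, so
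$$
\mathbb E_{\mathbb Q}Y\le\frac1W\int_{\mathbb R^K}\int_0^\infty\sqrt{V_\tau(\boldsymbol y)}\,d\tau\,d\boldsymbol y .\tag{13}
$$

Put $a=\sqrt{MM'}$. By (10), $H\le a\,b(\boldsymbol x,\boldsymbol x')$ and $M+M'-H\ge a$. Thus (9) gives, for $\boldsymbol x,\boldsymbol x'\in I^K$,
$$
\operatorname{Cov}\big(\boldsymbol 1_{\mathcal C_\tau}(\boldsymbol x),\boldsymbol 1_{\mathcal C_\tau}(\boldsymbol x')\big)=e^{-t(M+M'-H)}\big(1-e^{-tH}\big)\le b(\boldsymbol x,\boldsymbol x')\,ta\,e^{-ta}.
$$
Multiply by $\tau^{k-1}G_\sigma(\boldsymbol y-\boldsymbol x)G_\sigma(\boldsymbol y-\boldsymbol x')$ and integrate over $\tau$ using (11). The remaining integral over $\boldsymbol x$ and $\boldsymbol x'$ factors across coordinates, so
$$
\int_0^\infty\tau^{k-1}V_\tau(\boldsymbol y)\,d\tau\le\alpha\prod_{i=1}^KJ_k(y_i),\qquad k=1,3.\tag{14}
$$

We now use Carlson's inequality: for $\phi\ge0$ on $(0,\infty)$,
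$$
\int\phi\le\sqrt\pi\Big(\int\phi^2\Big)^{1/4}\Big(\int\tau^2\phi^2\Big)^{1/4}.
$$
It follows from Cauchy–Schwarz with the weight $\kappa+\tau^2/\kappa$, optimized over $\kappa>0$. Apply it with $\phi(\tau)=\sqrt{V_\tau(\boldsymbol y)}$. By (13) and (14),
$$
\mathbb E_{\mathbb Q}Y\le\frac{\sqrt{\pi\alpha}}{\Gamma(1+\alpha)}\,\gamma^K\le3\sqrt\alpha\,\gamma^K .
$$
Markov's inequality gives $\mathbb Q(Y>48\alpha^{-1/2}\gamma^K)\le\alpha/16$. Together with (12), this proves part 3. $\square$
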